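\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\rank}{rank}
\newcommand{\Ob}{\mathcal{O}}
\newcommand{\dt}{\Delta t}

\title{A Short Proof of Compact Memory for Dual Linear Closures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Removing variables from a dynamical system leaves a closure term that depends
on the past. For nonlinear systems in which the removed variables enter
linearly, Pan and Duraisamy showed that finitely many time delays determine the
evolution of this term, and they found the smallest number of delays. We give a
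short proof of this theorem and of its companion on recovering the removed
variables. Sufficiency and minimality both follow from one observation: a
triangular difference table with a zero side is zero. No block elimination,
solution formula or characteristic polynomial is needed. The same observation
shows that the number of delays is also minimal among nonlinear models, and that
it does not change when the time step varies.
\end{abstract}

\section{Introduction}

Simulations of multiscale phenomena can usually afford to track only a small
part of the state. The effect of the remainder is collected in a closure term.
In the Mori--Zwanzig formalism this term is an integral over the whole history
of the tracked variables~\cite{CHK}, even when the full system is
linear~\cite{WBH}. Models learned from data keep only a few past states, a
choice often motivated by the embedding theorem of Takens~\cite{Takens}. It is
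therefore useful to know when a finite memory is exact, and how long it has to
be.

Pan and Duraisamy~\cite{PD} answered both questions for nonlinear systems with
\emph{dual linear closure}. With $m$ unresolved variables, $m-1$ delays always
determine the closure dynamics, and the least sufficient number can be read from
the ranks of the observability matrices~\cite[Theorem~5.6]{PD}. Under a full
rank condition the unresolved variables themselves are
recovered~\cite[Theorem~5.2]{PD}. Their proofs row-reduce the block matrix of
all equations in a time window and appeal to the Cayley--Hamilton theorem.

Related results belong to the theory of observability begun by
Kalman~\cite{Kalman}. Wu~\cite{Wu} reviews the conversion of a state-space model
into a recursion between inputs and outputs. For unforced linear systems, Liu
and Xiu~\cite{LX} obtain a closed differential equation of minimal order from a
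chain of Krylov subspaces, and De Persis and Tesi~\cite{DT} continue a discrete
output from any window at least as long as the observability index. Davis et
al.~\cite{DGJM} treat Kalman's rank condition on nonuniform time scales.

Our aim is a simpler proof of the two theorems of~\cite{PD}, including their
minimality statements. The ingredients are classical. Testing a linear quantity
on the motions that produce no data is the usual criterion for functional
observability (see, e.g.,~\cite{Fernando}). Differencing a vanishing output is
the discrete form of the textbook step of differentiating it. The dimension
count that bounds the observability index is also standard
(cf.~\cite[Lemma~1]{DT}). What we contribute is the arrangement: one difference
table contains the observed values, the observability conditions and the
quantity to be predicted, so that both directions of both theorems can be read
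from it. Nothing beyond the rank--nullity theorem is assumed.

Section~\ref{sec:problem} sets up the problem, and Section~\ref{sec:example}
shows the idea on a small example. The proofs are in Section~\ref{sec:theory},
and Section~\ref{sec:conclusion} concludes. Appendix~\ref{app:compare} compares
the argument with earlier ones.

\section{Description of the memory problem}\label{sec:problem}

Let $\hat x\in\mathbb{R}^Q$ be the resolved state and
$\tilde x\in\mathbb{R}^m$, $m=N-Q\ge1$, the unresolved state. We write $A$ and
$B$ for the matrices called $A_{22}$ and $A_{12}$ in~\cite{PD}.

\begin{definition}[Discrete system with dual linear closure~\cite{PD}]
Let $F:\mathbb{R}^Q\to\mathbb{R}^Q$ and $H:\mathbb{R}^Q\to\mathbb{R}^m$ be
arbitrary maps, $A\in\mathbb{R}^{m\times m}$, $B\in\mathbb{R}^{Q\times m}$ and
$\dt>0$. A \emph{trajectory} is a sequence satisfying, for $n\ge0$,
\begin{equation}\label{eq:system}
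\begin{aligned}
\hat x^{n+1}&=\hat x^n+\dt\,\bigl(F(\hat x^n)+\delta^n\bigr),
\qquad \delta^n=B\tilde x^n,\\
\tilde x^{n+1}&=\tilde x^n+\dt\,\bigl(H(\hat x^n)+A\tilde x^n\bigr).
\end{aligned}
\end{equation}
\end{definition}

The closure $\delta$ then obeys the \emph{closure dynamics}
\begin{equation}\label{eq:closure}
\frac{\delta^{n+1}-\delta^n}{\dt}=BH(\hat x^n)+BA\tilde x^n .
\end{equation}
The first term on the right is known from the current resolved state. As
in~\cite{PD}, determining the closure dynamics means determining the second.

Fix a number of delays $p\ge0$. On \emph{windows} $Z=(z^0,\dots,z^p)$, with
$z^j\in\mathbb{R}^m$, define the linear maps
\[
\Gamma_pZ=\Bigl(\bigl(z^{j+1}-z^j-\dt\,Az^j\bigr)_{0\le j<p},\
\bigl(Bz^j\bigr)_{0\le j\le p}\Bigr),
\qquad C^\top Z=BAz^p .
\]
For $n\ge p$, the window $X_p=(\tilde x^{n-p},\dots,\tilde x^n)$ of a trajectory
satisfies $C^\top X_p=BA\tilde x^n$ and
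\[
\Gamma_pX_p=\Sigma_p:=\bigl(\dt\,H(\hat x^{n-p}),\dots,\dt\,H(\hat x^{n-1}),\
\delta^{n-p},\dots,\delta^n\bigr).
\]
Up to the order of the blocks, these are the objects of the same names
in~\cite{PD}. For any linear map $L$ on windows,
\begin{equation}\label{eq:test}
L=W\Gamma_p\ \text{ for some }W
\iff
\rank\begin{bmatrix}L\\ \Gamma_p\end{bmatrix}=\rank\Gamma_p
\iff
L\text{ vanishes on }\ker\Gamma_p .
\end{equation}
Indeed, the first two conditions both say that the rows of $L$ lie in the row
space of $\Gamma_p$, and the last two are equivalent by rank--nullity.

\begin{definition}[Observability with $p$ delays]
The quantity $LX_p$ is \emph{observable with $p$ delays} if the conditions
in~\eqref{eq:test} hold.
\end{definition}

In that case $LX_p=W\Sigma_p$ on every trajectory and for every $n\ge p$. Thus
$LX_p$ is a fixed linear combination, with matrix coefficients, of
$H(\hat x^{n-1}),\dots,H(\hat x^{n-p})$ and $\delta^n,\dots,\delta^{n-p}$. For
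$p=0$ it depends on $\delta^n$ alone. The middle condition in~\eqref{eq:test} is
the \emph{rank test} of~\cite{PD}. It is written there with $\Gamma_p$ replaced
by a matrix $V_p^\top$ whose rows are an orthonormal basis of the same row
space, which changes neither rank.

\section{Illustration - Linear system}\label{sec:example}

The three-dimensional example of~\cite[Section~4]{PD} has
\[
A=\begin{bmatrix}-1.1&1.5\\-3&0.5\end{bmatrix},\qquad
B=\begin{bmatrix}-1&-1\end{bmatrix},\qquad
BA=\begin{bmatrix}4.1&-2\end{bmatrix}.
\]
By~\eqref{eq:test} we need only look at windows that produce zero data. For
$p=0$, the vector $z^0=(1,-1)^\top$ has $Bz^0=0$ but $BAz^0=6.1$, so a delay is
necessary. For $p=1$, zero data means $z^1=z^0+\dt\,Az^0$ and $Bz^0=Bz^1=0$. In
the relation
\[
Bz^1=Bz^0+\dt\,BAz^0
\]
two terms vanish, hence so does the third. The rows $B$ and $BA$ are
independent, so $z^0=z^1=0$, and one delay suffices. The general proof repeats
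this step, in which two zeros force a third.

\section{Theoretical results}\label{sec:theory}

For $k\ge0$ let
\[
\Ob_kz=(Bz,BAz,\dots,BA^{k-1}z),\qquad r(k)=\rank\Ob_k,
\]
where $\Ob_0$ is the zero map. Call a window \emph{free} if
$z^{j+1}=z^j+\dt\,Az^j$ for $0\le j<p$. Every $z^0\in\mathbb{R}^m$ starts
exactly one free window.

\begin{lemma}[Zero triangle]\label{lem:triangle}
The kernel of $\Gamma_p$ consists of the free windows with
$z^0\in\ker\Ob_{p+1}$. On such a window,
$C^\top Z=\dt^{\,p}BA^{p+1}z^0$.
\end{lemma}

\begin{proof}
Every window in the kernel is free. Given a free window, write
$a^j_k=BA^kz^j$ in row $k$ and column $j$ of a table. Then
\begin{equation}\label{eq:rule}
a^{j+1}_k=a^j_k+\dt\,a^j_{k+1}\qquad(0\le j<p,\ k\ge0),
\end{equation}
and if two of these three entries vanish, so does the third. Within the triangle
$j+k\le p$, a zero row therefore forces the next row to be zero, and a zero
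column forces the next column to be zero. Hence the top row
$(Bz^0,\dots,Bz^p)$ vanishes if and only if the whole triangle does, if and only
if the left column $\Ob_{p+1}z^0$ does. This is the first claim. When the
triangle vanishes, \eqref{eq:rule} with $j+k=p$ reads
$a^{j+1}_k=\dt\,a^j_{k+1}$. Using this $p$ times gives
$a^p_1=\dt^{\,p}a^0_{p+1}$, which is the second claim.
\end{proof}

For $p=2$ and $w=BA^3z^0$, the table of a window in the kernel is
\[
\begin{array}{c|ccc}
      & z^0 & z^1    & z^2\\ \hline
B     & 0   & 0      & 0\\
BA    & 0   & 0      & \dt^2w\\
BA^2  & 0   & \dt\,w & \\
BA^3  & w   &        &
\end{array}
\]
We first apply the lemma to the recovery of the unresolved states.

\begin{theorem}[{\cite[Theorem~5.2]{PD}}]\label{thm:state}
The states $\tilde x^{n-p},\dots,\tilde x^n$ are all observable with $p$ delays
if and only if $r(p+1)=m$. In particular, if $r(m)=m$ then such a $p$ exists,
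and the least one is
\[
p_*=\min\{l\ge1: r(l)=m\}-1 .
\]
\end{theorem}

\begin{proof}
For $L=I$, condition~\eqref{eq:test} says that $\ker\Gamma_p=0$. By
Lemma~\ref{lem:triangle} this is equivalent to $\ker\Ob_{p+1}=0$, that is, to
$r(p+1)=m$.
\end{proof}

The main theorem asks only for the term $BA\tilde x^n$ in~\eqref{eq:closure},
and it needs no assumption on $A$ or $B$.

\begin{theorem}[{\cite[Theorem~5.6]{PD}}]\label{thm:main}
The rank test holds for $L=C^\top$, so that the closure dynamics is observable
with $p$ delays, if and only if $r(p+1)=r(p+2)$. This is the case for every
$p\ge m-1=N-Q-1$, and the least such $p$ is
\[
p_*=\min\{l\ge1: r(l)=r(l+1)\}-1 .
\]
\end{theorem}

\begin{proof}
By~\eqref{eq:test} and Lemma~\ref{lem:triangle}, the test holds if and only if
$BA^{p+1}$ vanishes on $\ker\Ob_{p+1}$. This means
$\ker\Ob_{p+1}=\ker\Ob_{p+2}$, or $r(p+1)=r(p+2)$, and the formula for $p_*$
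follows.

If the test fails, there is a $z$ for which the first nonzero term of
$Bz,BAz,BA^2z,\dots$ is $BA^{p+1}z$. For $0\le k\le p+1$, the vector
$A^{p+1-k}z$ then lies in $\ker\Ob_k$ but not in $\ker\Ob_{k+1}$. Hence
$0=r(0)<r(1)<\dots<r(p+2)\le m$, and so $p\le m-2$.
\end{proof}

Both theorems are now proved. Their minimality statements concern linear
consequences of the equation $\Gamma_pX_p=\Sigma_p$. One might hope to use fewer
delays with a nonlinear model, such as a neural network, or by exploiting the
particular $F$ and $H$. The lemma rules this out as well, through the familiar
device of two indistinguishable trajectories.

\begin{proposition}\label{prop:nonlinear}
Fix any $F$ and $H$. If $p$ is less than the $p_*$ of Theorem~\ref{thm:state},
no function of $(\hat x^j,\delta^j)_{n-p\le j\le n}$ equals $X_p$ on all
trajectories and for all $n\ge p$. If $p$ is less than the $p_*$ of
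Theorem~\ref{thm:main}, no such function equals $\delta^{n+1}$.
\end{proposition}

\begin{proof}
Take $n=p$, any trajectory, and $Z\in\ker\Gamma_p$. Since $Z$ is free and
$Bz^j=0$, the states $(\hat x^j,\tilde x^j+z^j)$, $0\le j\le p$, also
satisfy~\eqref{eq:system}. They begin a second trajectory with the same
$\hat x^j$ and $\delta^j$ for $0\le j\le p$. The two windows $X_p$ differ by
$Z$, and by~\eqref{eq:closure} the two values of $\delta^{p+1}$ differ by
$\dt\,C^\top Z$. By~\eqref{eq:test} we can choose $Z\ne0$ in the first case and
$C^\top Z\ne0$ in the second.
\end{proof}

If the one-step map in~\eqref{eq:system} is onto, the two starting states in
this proof can both be reached at step $n-p$, so the proposition holds for each
fixed $n\ge p$ separately. Otherwise, discarding a transient may shorten the
memory. For instance, $\tilde x^n$ is eventually zero when $H=0$ and $I+\dt\,A$
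is nilpotent.

\begin{remark}[Variable time steps]
The proofs never use that the steps are equal. If the steps within the window
are $\dt_0,\dots,\dt_{p-1}>0$, then~\eqref{eq:rule} holds with $\dt_j$ in place
of $\dt$, and the factor $\dt^{\,p}$ in Lemma~\ref{lem:triangle} becomes
$\dt_0\cdots\dt_{p-1}\ne0$. Theorems~\ref{thm:state} and~\ref{thm:main}
therefore hold with the same $p_*$. The coefficients $W$ now depend on the steps
in the window.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

The compact memory of a dual linear closure was derived from a three-term rule
in a difference table. The top row of the table holds the observed closure
values, its left column holds the observability conditions, and the first
diagonal beyond the zero triangle carries the term to be predicted. This yields
both theorems of Pan and Duraisamy with their exact numbers of delays. These
numbers were also shown to be minimal among nonlinear models and independent of
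the sequence of time steps.

\appendix

\section{Comparison with earlier proofs}\label{app:compare}

The closest arguments that we know follow one of three routes.

\begin{itemize}
\item \emph{Block elimination}~\cite{PD}. The matrix $\Gamma_p$ is row-reduced,
once alone and once with $C^\top$ appended. Each reduction produces powers of
$I+\dt\,A$, which are exchanged for powers of $A$ by a further rank identity. A
pseudoinverse and a singular value decomposition express observability, and the
Cayley--Hamilton theorem gives the bound $m-1$. Lemma~\ref{lem:triangle}
replaces both reductions and both rank identities, and the other three tools are
not used here.

\item \emph{The characteristic polynomial}~\cite[Section~II-B]{Wu}. The forced
recursion is solved over a window, and $m+1$ consecutive outputs are combined
with the coefficients of the characteristic polynomial of the step matrix. This
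gives explicit coefficients for $p=m-1$, which our proof does not display. It
gives neither the least $p$ nor Theorem~\ref{thm:state}.

\item \emph{Krylov subspaces}~\cite[Theorem~3.2]{LX},
\cite[Fact~1 and Lemma~3]{DT}. Once the ranks stabilize, the next block row of
the observability matrix is a combination of the earlier ones. These arguments
are short, and we share the dimension count with them, but they concern unforced
linear systems. To extend them to Theorem~\ref{thm:main}, one must account for
the forcing $H(\hat x^n)$, pass between powers of $A$ and Euler steps, and prove
that the rank test fails for shorter windows. In our proof the forcing is absent
from $\ker\Gamma_p$, no power of $I+\dt\,A$ is formed, and the converse needs no
separate argument because Lemma~\ref{lem:triangle} describes the kernel exactly.
\end{itemize}

\begin{thebibliography}{10}

\bibitem{CHK}
A.~J. Chorin, O.~H. Hald, and R.~Kupferman,
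\emph{Optimal prediction with memory},
Phys. D, 166 (2002), pp.~239--257.

\bibitem{DGJM}
J.~M. Davis, I.~A. Gravagne, B.~J. Jackson, and R.~J. Marks~II,
\emph{Controllability, observability, realizability, and stability of dynamic
linear systems},
Electron. J. Differential Equations, 2009 (2009), No.~37, pp.~1--32.

\bibitem{DT}
C.~De Persis and P.~Tesi,
\emph{Machines that predict trajectories from templates},
arXiv:2607.11551, 2026.

\bibitem{Fernando}
T.~Fernando,
\emph{Unified eigenvalue-eigenspace criteria for functional properties of linear
systems and the generalized separation principle},
arXiv:2602.14909, 2026.

\bibitem{Kalman}
R.~E. Kalman,
\emph{On the general theory of control systems},
in Proceedings of the First IFAC Congress, Moscow, 1960.

\bibitem{LX}
X.~Liu and D.~Xiu,
\emph{Predictability of observables of dynamical systems},
arXiv:2603.20641, 2026.

\bibitem{PD}
S.~Pan and K.~Duraisamy,
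\emph{Data-driven discovery of closure models},
SIAM J. Appl. Dyn. Syst., 17 (2018), pp.~2381--2413.
Numbering follows arXiv:1803.09318.

\bibitem{Takens}
F.~Takens,
\emph{Detecting strange attractors in turbulence},
in Dynamical Systems and Turbulence, Warwick 1980, Lecture Notes in Math.~898,
Springer, 1981, pp.~366--381.

\bibitem{WBH}
F.~Wang, P.~Benner, and J.~Heiland,
\emph{Partial observation of linear systems with the Mori--Zwanzig formalism},
arXiv:2606.23341, 2026.

\bibitem{Wu}
L.~Wu,
\emph{Equivalence of SS-based MPC and ARX-based MPC},
arXiv:2209.00107, 2022.

\end{thebibliography}

\end{document}
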